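\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Tree-Guided Non-Local Means: Optimal Sampling\\ for Arbitrary Patch Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External non-local means (NLM) denoises a patch of $d$ pixels by a weighted average over $n$ clean patches. Monte Carlo NLM evaluates the average on a random subset, and we ask how fast this can be done with near-linear memory. The answer depends on one curve: the squared error of full NLM, in units of the noise variance, as a function of the log signal-to-noise ratio. The cost of uniform sampling is exponential in the area under this curve. We show that only its peak $D$ has to be paid for. For every database we build, in time $d\,n^{1+o(1)}$, a tree that approximates NLM under Gaussian noise with vanishing error, in time $d\,n^{o(1)}(1+D/d)^{d/2}$ per patch. For almost all patches of every database, the last factor is at most $n^{o(1)}(2-n^{-2/d})^{d/2}$, a bound previously known for uniformly random data. We then prove a matching lower bound for data-dependent search trees of near-linear size, at every rate $(\log n)/d$ and every ratio $D/d\in(0,1)$. When the database is a large enough sample from a patch distribution, the algorithm approaches the minimum mean squared error of that distribution.
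\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Non-local means (NLM) \cite{BCM} estimates a pixel by averaging the pixels whose surrounding patches resemble its own. In external denoising, these patches come from a database $\calX=\{x_1,\ldots,x_n\}\subset[0,1]^d$ of clean patches. Given a patch $Y$ with Gaussian noise of variance $\sigma^2$, the filter returns
\begin{equation}\label{eq:nlm}
z=\sum_{j=1}^n\pi_jf_j,\qquad \pi_j=\frac{w_j}{\sum_i w_i},\qquad w_j=e^{-\norm{Y-x_j}^2/(2\sigma^2)},
\end{equation}
where $f_j$ is the center pixel of $x_j$. As the database grows, $z$ tends to the minimum mean squared error (MMSE) estimate \cite{LN}. The same formula is the ideal denoiser of a diffusion model trained on $\calX$ \cite{Shang}. In both uses, the obstacle is the sum over $n$ terms.

Chan, Zickler and Lu \cite{CZL} introduced Monte Carlo NLM (MCNLM), which keeps term $j$ with probability $p_j$. They showed that $k$ uniform samples give a mean squared deviation $O(1/(k\mu_B))$ from $z$, where $\mu_B=\frac1n\sum_jw_j$. They also optimized the pattern $(p_j)$ for given upper bounds on the weights. Their work leaves the underlying question open: how fast can a sampler be on an arbitrary database, when it must also find its own pattern and memory stays close to linear?

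To state the answer, let $\hat x_t(y)$ be the full NLM estimate of the whole patch at noise variance $1/t$. That is, take $f_j=x_j$, $Y=y$ and $\sigma^2=1/t$ in \eqref{eq:nlm}. For $x\in\calX$ and a standard Gaussian vector $N$, put
\begin{equation}\label{eq:r}
r_x(t)=t\,\E\norm{x-\hat x_t(x+N/\sqrt t)}^2,\qquad I_x(t)=\frac12\int_0^tr_x(s)\,\frac{ds}{s}.
\end{equation}
Averaged over the database, $r_x(t)/d$ is the ratio of output error to input error. The average of $r_x(t)$ is also the expected number of degrees of freedom of the filter, a finite-noise form of the MMSE dimension \cite{WV}. The average of $I_x(t)$ is the mutual information between the clean and the noisy patch \cite{GSV}.

The sample size of uniform importance sampling is governed by a relative entropy \cite{CD}. Here it is roughly $e^{I_x(1/\sigma^2)}$, so uniform MCNLM pays for the \emph{area} under $r_x$, plotted against $\log t$. The area accumulates over all noise levels and can be as large as $\log n$. We show that it is enough to pay for the \emph{peak} of $r_x$.

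\subsection{Related Work}

Earlier approaches to \eqref{eq:nlm} fall into four groups.

\emph{1. Clustering and screening.} Cluster trees \cite{BKC}, cluster-based importance sampling \cite{NBF} and inverted files \cite{Qiu} are effective in experiments. We know of no sublinear guarantee for them on arbitrary databases. The method of \cite{Shang} has a truncation error bound, but it screens all $n$ points.

\emph{2. Kernel density estimation.} Hashing lowers the query time from $\mu_B^{-1}$ to about $\mu_B^{-1/2}$ \cite{CS} and $\mu_B^{-0.173}$ \cite{CKNS}, for arbitrary queries. At the bandwidth in \eqref{eq:nlm}, however, $\mu_B$ is about $e^{-d/2-I_x(1/\sigma^2)}$. These bounds are then exponential in the ambient dimension, and the memory is not near-linear in general.

\emph{3. Near neighbor search on arbitrary data.} Data-dependent hashing \cite{AR15,ALRW} and navigating nets \cite{KL} return a point whose distance is within a factor $c$ of the best. This does not control the weights, since a factor $c$ at distance $\sigma\sqrt d$ changes a weight by $e^{(c^2-1)d/2}$. Spectral methods \cite{AAKK} tolerate large noise, but assume a low-dimensional subspace. Searching perturbed copies of the query in order to save memory goes back to \cite{Pan}.

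\emph{4. Search on random data.} For data drawn from a known law, search costs have information-theoretic descriptions \cite{Dub,Wil}. The closest result to ours is due to Laarhoven \cite[Thm.~2]{Laa}, building on \cite{BDGL}. For $n=e^{\Theta(d)}$ uniformly random points on a sphere, at the critical density and with near-linear memory, his filters take time $(2-n^{-2/d})^{d/2+o(d)}$. The analysis depends on the points being uniform.

\subsection{Contributions}

We call the new algorithm \emph{tree-guided NLM} (TNLM). It is MCNLM with a sampling pattern produced by a beam search. There are three main results.

\emph{1. The peak replaces the area.} For every database, a patch $x$ can be denoised in time $d\,n^{o(1)}(1+D_x/d)^{d/2}\le d\,n^{o(1)}e^{D_x/2}$, where $D_x\le\sup_{t\le1/\sigma^2}r_x(t)$ (Theorem~\ref{thm:main}). No model of the data is assumed.

\emph{2. Random databases are the hardest.} Every database can be handled in time $d\,n^{o(1)}(2-n^{-2/d})^{d/2}$ (Theorem~\ref{thm:universal}). This is the random-data bound of \cite{Laa}, now for arbitrary data and for the whole weighted average. Corollary~\ref{cor:mmse} bounds the error against the ground truth, a link that \cite[Remark~3]{CZL} leaves to simulation.

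\emph{3. Optimality.} Neither exponent can be improved by a search tree of near-linear size whose tests have short descriptions, even if the tree depends on the data (Theorem~\ref{thm:lower}).

Several tools are borrowed. The tree follows the Gaussian observation process of stochastic localization \cite{Eld}. It encodes that process by rejection sampling, as in channel simulation \cite{HJMR} and diffusion-based compression \cite{Theis}. The beam search is a form of the M-algorithm \cite{JA}, and the cluster centers come from Maurey's empirical method \cite{Pis}. The lower bound combines description counting, as in \cite{AR16}, with rearrangement, as in \cite{KiL}.

Section~\ref{sec:alg} describes TNLM, Section~\ref{sec:perf} gives its guarantees, and Section~\ref{sec:opt} gives the lower bound. The proofs are in the Appendix.

\section{Tree-Guided Non-Local Means}\label{sec:alg}

\textbf{Notation:} Logarithms are natural, $n\ge3$, and $\ell=\log n$. We write $\phi_t$ for the density of $\mathcal N(0,\Id/t)$, and $P_t(y)=\frac1n\sum_j\phi_t(y-x_j)$. Until Corollary~\ref{cor:mmse}, the noisy patch is
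\[
Y=X+\sigma N,\qquad X=x_J,\qquad J\text{ uniform on }\{1,\ldots,n\}.
\]
Thus $\pi$ is the posterior law of $J$. The values $f_j$ may be any Euclidean vectors of norm at most one, since the sampler never looks at them. Time and memory count real arithmetic operations and real numbers. Evaluating $\exp$ or $\log$, or drawing a uniform or Gaussian variable, has unit cost.

For a target accuracy $\varepsilon\in(0,1)$ and large absolute constants $C_0,C_1$, set
\begin{equation}\label{eq:par}
\lambda=4\log\frac{C_0\,\ell\,\log(e+d/\sigma^2)}{\varepsilon},\qquad\delta=e^{-\lambda},\qquad\theta=\Big(\frac{\lambda}{\ell}\Big)^{1/4},\qquad\Gamma=e^{C_1\theta\ell}.
\end{equation}
The overhead $\Gamma$ is $n^{o(1)}$ whenever $1/\varepsilon$ and $\log(e+d/\sigma^2)$ are $n^{o(1)}$. If $\theta>1/2$, then $\Gamma\ge n$ and we run full NLM. From now on, $\theta\le1/2$.

\subsection{The Index}

Let $t_0=0$ and $t_k=\sigma^{-2}e^{-\theta^2(K-k)}$ for $1\le k\le K$, where $K$ is the least positive integer giving $t_1\le1/d$. Then $K\le3\sqrt\ell\,\log(e+d/\sigma^2)$. The remaining parameters are
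\[
M=e^{\theta\ell+21\theta^2\ell},\qquad L=\lceil M/\delta\rceil,\qquad b=KL,\qquad h=\lceil1/\theta\rceil,\qquad Q=\lceil(h+1)\lambda\delta^{-h}\rceil .
\]

The tree groups together patches that could have produced the same sequence of noisy observations. Each node $v$ has a depth $|v|$, a level $\kappa(v)\in\{0,\ldots,K\}$, and a set $S_v$ of database indices. A \emph{track} of $x$ at $v$ is a sequence $\xi=(\xi_k)_{\kappa(v)<k\le K}$ of independent vectors
\[
\xi_k\sim\mathcal N\big((t_k-t_{k-1})x,\ (t_k-t_{k-1})\Id\big).
\]
Let $\T_x$ be its law, and let $\T_v$ be the average of $\T_{x_j}$ over $j\in S_v$. Let $\rho_l(x,\xi)$ be the likelihood ratio of $\T_x$ to $\T_v$ for the entries of $\xi$ up to level $l$, with $\rho_{\kappa(v)}=1$. The track \emph{stops} for $x$ at the first level with $\rho_l\ge e^{\theta\ell}$, or at $K$ if there is none. We write $\rho(x,\xi)$ for the ratio at that level.

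\begin{algorithm}[ht]
\caption{Building the index}\label{alg:build}
\begin{algorithmic}[1]
\STATE Create a root with $S_v=\{1,\ldots,n\}$ and $\kappa(v)=0$.
\FOR{each node $v$ with $\kappa(v)<K$, from the top down}
\STATE Draw $L$ independent candidates from $\T_v$.
\STATE Each $j\in S_v$ examines the candidates in order. It accepts $\xi$ with probability $\rho(x_j,\xi)/M$ if this is at most one, and rejects $\xi$ otherwise.
\STATE If $j$ first accepts candidate $i$, which stops for $x_j$ at level $l$, put $j$ in the child $(i,l)$, of level $l$. If $j$ accepts none, drop it.
\ENDFOR
\STATE At each node store $Q$ independent \emph{centers}. Each is the mean of $h$ patches drawn uniformly from $S_v$ with replacement.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:build} creates only nonempty children, so a node has at most $b$ of them. For $k\ge1$, the \emph{frontier} $F_k$ consists of the nodes with $\kappa(\mathrm{parent}(v))<k\le\kappa(v)$. No node of $F_k$ is an ancestor of another. Hence the sets $S_v$, $v\in F_k$, are disjoint, and Kraft's inequality gives
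\begin{equation}\label{eq:kraft}
\sum_{v\in F_k}b^{-|v|}\le1.
\end{equation}

\subsection{The TNLM Algorithm}

Let $q_{v,k}$ be the uniform mixture of the densities
\[
\mathcal N\big(c,\ (1+a/d)\,\Id/t_k\big),
\]
where $c$ ranges over the centers of $v$ and $a\in\{0,1,\ldots,\lceil240\ell\rceil\}$. It stands in for the law of a noisy member of $v$. Algorithm~\ref{alg:query} descends the tree using noisier copies of $Y$, with a budget $B\ge1$. If its list of nodes becomes empty, or no patch is sampled, it returns $Z=0$.

\begin{algorithm}[ht]
\caption{Tree-guided non-local means (TNLM)}\label{alg:query}
\begin{algorithmic}[1]
\STATE Start with a list containing the root.
\FOR{$k=1,\ldots,K$}
\STATE Replace each listed node of level $k-1$ by its children.
\STATE Form $Y_k$ by adding independent $\mathcal N(0,(1/t_k-\sigma^2)\Id)$ noise to $Y$. In particular, $Y_K=Y$.
\STATE Give each listed node the score $b^{-|v|}q_{v,k}(Y_k)$.
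\STATE Let $\tau_k$ be the least integer power of two that is at least $1/B$ times the total score. Keep the nodes with score at least $\tau_k$.
\ENDFOR
\STATE Let $\tau$ be the least integer power of two that is at least $\frac1B\sum_{v\text{ listed}}|S_v|\,q_{v,K}(Y)$.
\STATE Set $p_j=\min\{1,q_{v,K}(Y)/\tau\}$ if $j\in S_v$ for a listed $v$, and $p_j=0$ otherwise.
\STATE Sample each $j$ independently with probability $p_j$. Return
$Z=\sum_{j\text{ sampled}}(w_j/p_j)f_j\big/\sum_{j\text{ sampled}}w_j/p_j$.
\end{algorithmic}
\end{algorithm}

The last line is the estimator of \cite{CZL}. The pattern is constant on each leaf, so it can be sampled by geometric skips without reading the unsampled patches.

\section{Performance Analysis}\label{sec:perf}

\subsection{Cost in Terms of the Peak}

Define the lightly smoothed peak
\begin{equation}\label{eq:D}
D_x=\sup_{0<t\le1/\sigma^2}\ \frac1\theta\int_{e^{-\theta}t}^{t}r_x(s)\,\frac{ds}{s}\ \le\ \sup_{0<t\le1/\sigma^2}r_x(t).
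\end{equation}

\begin{theorem}\label{thm:main}
For every database $\calX\subset[0,1]^d$, every $\sigma>0$ and every $\varepsilon\in(0,1)$, the index is built with $O(nd\Gamma)$ time and memory. For every $B\ge1$ and every input patch, TNLM computes its sample and weights in expected time $O(dB\Gamma)$. Moreover,
\begin{equation}\label{eq:main}
\E\norm{Z-z}\le\varepsilon+4\Pr\Big[\Big(1+\frac{D_X}{d}\Big)^{d/2}>\frac B\Gamma\Big].
\end{equation}
The expectation is over $J$, the noise, and the coins of both algorithms.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

The area disappears for the following reason. Let $v\in F_k$ contain the clean patch, and let $\Sigma_k$ be the total score of $F_k$. Then
\begin{equation}\label{eq:three}
\frac{\Sigma_k}{b^{-|v|}q_{v,k}(Y_k)}
=\frac{\Sigma_k}{P_{t_k}(Y_k)}\ \cdot\ \frac{b^{|v|}P_{t_k}(Y_k)}{\phi_{t_k}(Y_k-X)}\ \cdot\ \frac{\phi_{t_k}(Y_k-X)}{q_{v,k}(Y_k)} .
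\end{equation}
The node survives if this ratio is at most $B/2$. The first factor has mean at most one, whatever the data. In the second factor, the area $I_X(t_k)$ enters twice and cancels: it is both the code length of $v$ and the information carried by $Y_k$. The third factor is the price of replacing $X$ by a center, and it depends only on the height of the curve.

\subsection{A Bound for Every Database}

\begin{theorem}\label{thm:universal}
For all but an $\varepsilon$ fraction of the patches $x$ of any database,
\begin{equation}\label{eq:univ}
D_x\le d\big(1-e^{-2I_x(1/\sigma^2)/d}\big)+O(\theta\ell)\le d\big(1-n^{-2/d}\big)+O(\theta\ell).
\end{equation}
Consequently, with $B=\Gamma^2(2-n^{-2/d})^{d/2}$, TNLM satisfies $\E\norm{Z-z}\le5\varepsilon$ and runs in expected time
\[
O\big(d\,\Gamma^3\,(2-n^{-2/d})^{d/2}\big).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:univ}.\end{IEEEproof}

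For $n=e^{Rd}$ and $\Gamma=n^{o(1)}$, this time is $n^{\varrho+o(1)}$ with
\[
\varrho=\frac{\log(2-e^{-2R})}{2R}<1.
\]
The leading factor never exceeds $2^{d/2}$, however large the database and however small the noise.

\begin{remark}
Take the $f_j$ orthonormal. The index with the largest estimated weight then has posterior probability at least $\max_j\pi_j-2\norm{Z-z}$. So every code of rate $R$ with bounded amplitudes can be decoded over the Gaussian channel in time $(2-e^{-2R})^{d/2+o(d)}$. The preprocessing is near-linear in the size of the code, and the error probability is within $o(1)$ of that of maximum likelihood.
\end{remark}

\begin{example}
The external experiment of \cite{CZL} has $d=25$ and $n=10^{10}$, and uses about $10^7$ samples per patch. For these values, $(2-n^{-2/d})^{d/2}\approx2.1\times10^3$. A patch with $D_x=d/10$, which corresponds to a gain of $10$\,dB, has $(1+D_x/d)^{d/2}\approx3.3$. These numbers illustrate the leading factors only. At this size our bound on $\Gamma$ overwhelms them.
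\end{example}

\subsection{Error Against the Ground Truth}

In practice, the clean patch is not in the database. Let $X_0,x_1,\ldots,x_n$ be independent draws from a distribution on $[0,1]^d$, and let $Y=X_0+\sigma N$ have density $P$. Write $f(x)$ for the center pixel of $x$, and put
\[
\iota(x,y)=\log\frac{\phi_{1/\sigma^2}(y-x)}{P(y)},\qquad\Pi=\Pr\big[\iota(X_0,Y)>\log(\varepsilon^2n)\big].
\]

\begin{corollary}\label{cor:mmse}
With the budget of Theorem~\ref{thm:universal},
\[
\E\big(Z-f(X_0)\big)^2\le\E\big(\E[f(X_0)\mid Y]-f(X_0)\big)^2+8\varepsilon+5\Pi .
\]
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:mmse}.\end{IEEEproof}

The term $\Pi$ is the usual soft-covering term \cite{Cuff}. It is small once $\log n$ exceeds the typical information in a noisy patch. Thus the area determines a sufficient size for the database, and the peak determines the time needed to use it.

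\section{Optimality of the Sampling Pattern}\label{sec:opt}

\subsection{Local Tree Schemes}

A lower bound must restrict how the sampler finds its patches, since an unrestricted sampler could simply compute $\pi$. A \emph{local tree scheme} with parameter $m\ge2$ has three parts.

\emph{1. Tests.} A random seed, independent of the database and of $(J,N)$, fixes a family of measurable subsets of $\R^d$. Each set is specified by an advice value $\alpha\in\{1,\ldots,m\}$, a string of $m$ bits, and $m$ points of $\R^d$, and depends measurably on them.

\emph{2. Index.} The scheme builds a rooted tree as an arbitrary function of the seed and the database. The tree has at most $mn$ nodes, and its depth and out-degree are at most $m$. Each node is labeled by a string and by $m$ database indices, which together with $\alpha$ specify its test. Each leaf holds at most one database index.

\emph{3. Search.} The scheme chooses $\alpha$ as an arbitrary function of the seed, the database and $Y$. A node is \emph{visited} if $Y$ passes its test and the tests of all its ancestors. Only patches held by visited leaves can be sampled.

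We allow any $m=e^{o(d)}$. The tests can therefore use pivots, hyperplanes or centroids fitted to the data, at polynomial bit precision, and there is no limit on preprocessing time.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $R>0$ and $0<\zeta<1$, and let $n=\lceil e^{Rd}\rceil$ with $d\to\infty$. There are a random database in $[0,1]^d$ and a noise level $\sigma=\Theta(d^{-1/2})$ such that $\pi_J\to1$ in probability and the following holds. For every local tree scheme with $m=e^{o(d)}$,
\[
\Pr\big[\text{a leaf holding $J$ is visited, and at most $(2-e^{-2R}-\zeta)^{d/2}$ nodes are visited}\big]\to0 .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

A faster scheme therefore misses the patch that carries almost all the weight. With orthonormal $f_j$, every combination $Z$ of its sampled values has $\norm{Z-z}\ge1-o(1)$. This shows that the exponent in Theorem~\ref{thm:universal} is sharp.

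By \eqref{eq:univ}, almost all patches of this database have $D_x/d\le1-e^{-2R}+o(1)$. As $R$ varies, $1-e^{-2R}$ covers $(0,1)$. So the factor $(1+D/d)^{d/2}$ in Theorem~\ref{thm:main} is sharp for every ratio $D/d\in(0,1)$. Letting $R\to0$ shows that the constant $1/2$ in $e^{D/2}$ is sharp too.

\begin{remark}
On this database, with $\varepsilon=1/d$, TNLM is itself a local tree scheme outside an event of probability $o(1)$. The seed holds all its coins, including uniform variables $V_j$ such that $j$ is sampled when $V_j\le p_j$. A node's label records its depth, its range of levels, and the $Qh$ patches defining its centers. The members of a leaf are arranged in a balanced binary tree, in which each node tests the member below it with the smallest $V_j$. The advice is $(\tau_1,\ldots,\tau_K,\tau)$. With probability $1-o(1)$, all scores lie between $e^{-d^{O(1)}}$ and $e^{d^{O(1)}}$. Since $K=O(\sqrt d\log d)$, the advice then takes $d^{O(K)}=e^{o(d)}$ values.
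\end{remark}

\section{Conclusion}

With near-linear memory, external NLM can be evaluated on any database at a cost set by the peak number of degrees of freedom of the filter. The worst case is a random database near the capacity of the Gaussian channel, where the upper and lower exponents agree.

The results are asymptotic, and we report no experiments. Reducing $\Gamma$ to a practical size is the main open problem. The upper bound uses the fact that the query carries Gaussian noise at the bandwidth of the filter, so it does not cover adversarial queries or internal denoising. The lower bound does not cover general graph search, algebraic methods, or larger memory.

\appendix
Constants in $O(\cdot)$ are absolute except in Appendix~\ref{app:lower}. We use $\lambda=\theta^4\ell$, $\theta^2\ell\ge1$ and $\log(K\ell)\le\lambda$. The function $\Psi(a)=\frac d2\log(1+a/d)$ is increasing and $\frac12$-Lipschitz on $[0,\infty)$.

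\subsection{The Information Density}

Put $i_t(x,y)=\log\big(\phi_t(y-x)/P_t(y)\big)$. Part (a) below is the known pointwise information--estimation identity \cite{VW}.

\begin{lemma}\label{lem:info}
Let $x\in\calX$ and $t>0$.

(a) If $U_s=sx+W_s$ with $W$ a standard Brownian motion, then
\[
i_t(x,U_t/t)=\frac12\int_0^t\norm{x-\hat x_s(U_s/s)}^2ds+\int_0^t\ip{x-\hat x_s(U_s/s)}{dW_s}.
\]
In particular, $I_x(t)=\E\,i_t(x,x+N/\sqrt t)\le\ell$.

(b) $r_x(t)\le\min\{td,\,12\ell\}$.

(c) $\Pr\big[\,|i_t(x,x+N/\sqrt t)-I_x(t)|>7\theta^2\ell\,\big]\le3\delta$.
\end{lemma}

\begin{IEEEproof}
(a) We have
\[
i_t(x,U_t/t)=\ip{U_t}{x}-t\norm x^2/2-\psi_t,\qquad\psi_t=\log\frac1n\sum_je^{\ip{U_t}{x_j}-t\norm{x_j}^2/2}.
\]
It\^o's formula gives $d\psi_t=\ip{\hat x_t}{dU_t}-\frac12\norm{\hat x_t}^2dt$, and the identity follows. Also $i_t\le\ell$, because $P_t(y)\ge\phi_t(y-x)/n$.

(b) The bound $td$ holds because $x$ and $\hat x_t$ lie in $[0,1]^d$. Put $u_j=\sqrt t(x_j-x)$ and $e_j=\ip{N}{u_j}-\norm{u_j}^2/2$. The normalized weights $\tilde\pi_j$ in $\hat x_t$ are proportional to $e^{e_j}$. One $e_j$ is zero and the entropy of $\tilde\pi$ is at most $\ell$, so $\sum_j\tilde\pi_je_j\ge-\ell$. Hence
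\[
\frac14\sum_j\tilde\pi_j\norm{u_j}^2\le\ell+\max_j\big(\ip N{u_j}-\norm{u_j}^2/4\big).
\]
Each term $G$ in the maximum has $\E e^{G/2}=1$, so the maximum has mean at most $2\ell$. Jensen's inequality gives $r_x(t)\le\E\sum_j\tilde\pi_j\norm{u_j}^2\le12\ell$.

(c) Here $i_t=\ell-\log\sum_je^{e_j}$. Write the sum as $\Sigma'+\Sigma''$, where $\Sigma'\ge1$ collects the terms with $\norm{u_j}^2\le16\ell$. The function $\log\Sigma'$ is $4\sqrt\ell$-Lipschitz in $N$. By Gaussian concentration, it is within $4\sqrt{2\ell\lambda}$ of its mean except with probability $2\delta$. The remainder satisfies $0\le\log(1+\Sigma''/\Sigma')\le\sqrt{\Sigma''}$, and
\[
\E\sqrt{\Sigma''}\le\sum_{j:\,\norm{u_j}^2>16\ell}e^{-\norm{u_j}^2/8}\le1/n\le\delta.
\]
So the remainder has mean at most one, and exceeds one with probability at most $\delta$. Finally, $4\sqrt{2\ell\lambda}+1\le7\theta^2\ell$.
\end{IEEEproof}

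\subsection{The Path of the Clean Patch}

Each edge of the tree corresponds to a segment of a candidate, ending at the level of the child. The \emph{record} of a node is the concatenation of these segments from the root. Records are used only in the analysis.

\begin{lemma}\label{lem:path}
On an extension of the probability space there is a process $U_t=tX+W_t$, where $W$ is a Brownian motion independent of $J$, with the following property. Outside an event of probability $O(K^3\delta)$, for every $1\le k\le K$, the index $J$ belongs to a node $v_k\in F_k$, the record of $v_k$ agrees with the increments $U_{t_l}-U_{t_{l-1}}$ for $l\le\kappa(v_k)$, and
\begin{equation}\label{eq:depth}
|v_k|\log b\le I_X(t_k)+O(\theta\ell).
\end{equation}
Between grid points, $U$ is filled in by Brownian bridges independent of $J$ and of the index.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: coupling.} Suppose $J$ reaches a node $v$ of depth $g$ with $\kappa(v)<K$. Condition on $J$ and on the construction of the tree down to depth $g$. Let $a=\T_X[\rho\le M]$. By the definition of $\rho$, each candidate is accepted with probability $a/M$. An accepted candidate, cut at its stopping level, has the law of a stopped track of $X$ conditioned on $\rho\le M$.

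Toss an independent coin with heads probability $a$, and define a stopped track as follows.
\begin{itemize}
\item On heads, if $J$ accepts a candidate, use that candidate.
\item On heads, if $J$ accepts none, draw from $\T_X[\,\cdot\mid\rho\le M]$. Call this \emph{exhaustion}.
\item On tails, draw from $\T_X[\,\cdot\mid\rho>M]$. Call this \emph{overflow}.
\end{itemize}
Continue past the stopping level with fresh increments. The resulting track $\xi^g$ has law $\T_X$, also conditionally on the auxiliary variables of earlier depths. Exhaustion has probability $a(1-a/M)^L\le M/L\le\delta$.

The grid increments of $U$ follow $\xi^0$ to its stopping level, then $\xi^1$, and so on. At the first exhaustion or overflow, they follow the current track to level $K$. Each continuation after a stopping level is fresh, so these increments form a track of $X$. Filling in independent bridges defines $U$.

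\emph{Step 2: comparison with the whole database.} Append $\xi^g$ to the record of $v$. Let $\tilde\imath_l$ be the log likelihood ratio of the first $l$ entries of this sequence, under $X$ against the uniform mixture over all of $\calX$. If these entries are the increments of $U$, then $\tilde\imath_l=i_{t_l}(X,U_{t_l}/t_l)$.

For $\kappa(v)\le k<l\le K$, consider
\[
\exp\big[(\log\rho_l-\log\rho_k)-(\tilde\imath_l-\tilde\imath_k)\big],\qquad\rho_l=\rho_l(X,\xi^g).
\]
This is a ratio of two conditional densities for entries $k+1,\ldots,l$ given the earlier entries. The numerator is computed under the mixture over $\calX$, and the denominator under $\T_v$. Given $v$ and the construction down to depth $g$, the index $J$ is uniform on $S_v$, so $\xi^g$ has law $\T_v$. The ratio therefore has mean at most one. By Markov's inequality and a union bound over $g,k,l$, except with probability $K^3\delta$ we always have
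\begin{equation}\label{eq:cmp}
\log\rho_l-\log\rho_k\le\tilde\imath_l-\tilde\imath_k+\lambda .
\end{equation}

\emph{Step 3: no overflow.} Exclude exhaustion and the failure of \eqref{eq:cmp}. Also exclude the event of Lemma~\ref{lem:info}(c) for $U$ at each $t_k$. The total excluded probability is $O(K^3\delta)$. By Lemma~\ref{lem:info}(b), $I_X(t_l)-I_X(t_{l-1})\le6\theta^2\ell$ for every $l\ge1$.

Suppose that a first overflow occurs, at stopping level $l$. The record and the current track then give the increments of $U$. Since $\rho_{l-1}<e^{\theta\ell}$, inequality \eqref{eq:cmp} yields
\[
\log\rho_l\le\theta\ell+6\theta^2\ell+14\theta^2\ell+\lambda\le\log M,
\]
a contradiction. So $J$ is never dropped, and its records agree with $U$.

\emph{Step 4: depth.} Let $g=|v_k|$. The first $g-1$ segments of its record end below level $k$, so each has $\log\rho\ge\theta\ell$. Summing \eqref{eq:cmp} over them gives
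\[
(g-1)(\theta\ell-\lambda)\le I_X(t_k)+7\theta^2\ell\le3\ell .
\]
Thus $g=O(1/\theta)$. Since $\log b=\theta\ell+O(\theta^2\ell)$, we obtain \eqref{eq:depth}.
\end{IEEEproof}

\subsection{The Centers}

\begin{lemma}\label{lem:center}
Fix a finite multiset $S\subset\R^d$ and a point $\bar x$. Draw $Q$ centers from $S$ as in Algorithm~\ref{alg:build}, and an independent uniform $X\in S$. Except with probability $2\delta$, some center $c$ has $\norm{X-c}\le(1+1/h)\norm{X-\bar x}$.
\end{lemma}

\begin{IEEEproof}
Call a center good for $x$ if it satisfies this inequality with $X=x$. Take any $h+1$ points with mean $\mu$. Their squared distances to $\mu$ sum to at most their squared distances to $\bar x$. So one of them, say $x$, has $\norm{x-\mu}\le\norm{x-\bar x}$. The mean of the other $h$ points is at distance $(1+1/h)\norm{x-\mu}$ from $x$, and is therefore good for $x$.

Let $S'$ be the set of $x\in S$ for which a random center is good with probability below $\eta=\delta^h/(h+1)$, and let $u$ be its mass. Draw $h+1$ independent points. All lie in $S'$ with probability $u^{h+1}$. By symmetry, with probability at least $u^{h+1}/(h+1)$ the first point lies in $S'$ and the mean of the others is good for it. This probability is at most $u\eta$, so $u\le\delta$. For $x\notin S'$, all $Q$ centers fail with probability at most $e^{-Q\eta}\le\delta$.
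\end{IEEEproof}

\begin{lemma}\label{lem:sur}
Outside an event of probability $O(K^3\delta)$, for every $1\le k\le K$,
\[
\log\frac{\phi_{t_k}(Y_k-X)}{q_{v_k,k}(Y_k)}\le\Psi(D_X)+O(\theta\ell).
\]
\end{lemma}

\begin{IEEEproof}
Exclude the event of Lemma~\ref{lem:path}. Fix $k$, and write $t=t_k$ and $t'=e^{-\theta}t$. Define
\[
\bar x=\frac1{t-t'}\int_{t'}^t\hat x_s(U_s/s)\,ds,\qquad V=\int_{t'}^t\norm{X-\hat x_s(U_s/s)}^2ds .
\]
By Lemma~\ref{lem:info}(a), the information density of $U$ increases over $[t',t]$ by $V/2+G$, where $G$ is a stochastic integral with quadratic variation $V$. By Lemma~\ref{lem:info}(c) and \eqref{eq:D}, the increase is at most $\theta D_X/2+14\theta^2\ell$, except with probability $6\delta$. Since $\E e^{-\theta G-\theta^2V/2}\le1$, we also have $G\ge-\theta V/2-\lambda/\theta$, except with probability $\delta$. Hence
\[
(1-\theta)V\le\theta(D_X+29\theta\ell).
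\]
Jensen's inequality and $1-e^{-\theta}\ge\theta(1-\theta)$ give
\[
t\norm{X-\bar x}^2\le\frac{V}{1-e^{-\theta}}\le\frac{D_X+29\theta\ell}{(1-\theta)^2}.
\]

Given the tree and the bridges, the record of each $v\in F_k$ determines a point by the formula for $\bar x$. For $v=v_k$, this point is $\bar x$. Given the tree, the bridges and the node containing $J$, the index $J$ is uniform on that node and the centers are drawn independently. We may therefore apply Lemma~\ref{lem:center}. Except with probability $2\delta$, the center $c$ of $v_k$ nearest to $X$ satisfies
\[
t\norm{X-c}^2\le\Big(\frac{1+\theta}{1-\theta}\Big)^2(D_X+29\theta\ell)\le\min\{240\ell,\ D_X+O(\theta\ell)\},
\]
where we used $D_X\le12\ell$ and $\theta\le1/2$.

Let $u=\sqrt t(X-c)$ and $a=\lceil\norm u^2\rceil$. The vector $N'=\sqrt t(Y_k-X)$ is standard Gaussian and independent of $J$ and the index. The log ratio of $\phi_t(Y_k-X)$ to the $(c,a)$ component of $q_{v_k,k}(Y_k)$ equals
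\[
\Psi(a)+\frac{\norm u^2+2\ip{N'}u-(a/d)\norm{N'}^2}{2(1+a/d)} .
\]
Except with probability $2\delta$, we have $\ip{N'}u\le\sqrt{2a\lambda}$ and $\norm{N'}^2\ge d-2\sqrt{d\lambda}$; the latter is the chi-square bound of \cite[Lemma~1]{LM}. The fraction is then at most
\[
\sqrt{2a\lambda}+\frac{a\sqrt{d\lambda}}{d+a}\le2\sqrt{a\lambda}=O(\theta^2\ell).
\]
The mixture has $e^{O(\theta^3\ell)}$ components of equal weight. A union bound over $k$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Resources.} The depth is at most $K$, and the nodes at one depth have disjoint member sets. The likelihoods of all candidates under all members of $v$ take $O(|S_v|LKd)$ operations. They determine all the ratios $\rho_l$ at $v$. The construction therefore costs $O(ndK(LK+Qh))$.

At each level of a query, at most $B$ nodes survive and at most $Bb$ are scored. One score costs $O(Q\ell d)$. Finally, $\sum_jp_j\le B$. All overhead factors are $e^{O(\theta\ell)}$, as required.

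\emph{The clean patch is well sampled.} Define
\[
\mathcal G=\{j:\ p_j>0\ \text{ and }\ \pi_j(1-p_j)/p_j\le\delta\}.
\]
The patch $Y_k$ has density $P_{t_k}$ and is independent of the index. Each $q_{v,k}$ integrates to one. By \eqref{eq:kraft} and the disjointness of the leaves, each of the ratios
\[
\frac{\sum_{v\in F_k}b^{-|v|}q_{v,k}(Y_k)}{P_{t_k}(Y_k)}\quad(1\le k\le K),\qquad\frac{\sum_{v\in F_K}|S_v|\,q_{v,K}(Y)}{nP_{t_K}(Y)}
\]
has mean at most one. Exclude the events that one of them exceeds $1/\delta$. Also exclude the events of Lemmas~\ref{lem:path} and~\ref{lem:sur}, and that of Lemma~\ref{lem:info}(c) for each $Y_k$. Their total probability is $O(K^3\delta)$.

Suppose now that $e^{\Psi(D_X)}\le B/\Gamma$. For $v=v_k$, the three factors in \eqref{eq:three} are at most
\[
1/\delta,\qquad e^{O(\theta\ell)},\qquad e^{\Psi(D_X)+O(\theta\ell)},
\]
where the second bound uses \eqref{eq:depth}. For large $C_1$ their product is at most $B/2$. Since $\tau_k\le2\Sigma_k/B$, induction on $k$ shows that every $v_k$ is kept. Next, $\pi_J=\phi_{t_K}(Y-X)/(nP_{t_K}(Y))$, and so
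\[
\frac{\pi_J\,\tau}{q_{v_K,K}(Y)}\le\frac{2}{B\delta}\cdot\frac{\phi_{t_K}(Y-X)}{q_{v_K,K}(Y)}\le\delta .
\]
Either $p_J=1$ or $\pi_J/p_J\le\delta$, and in both cases $J\in\mathcal G$.

Given the index, $Y$ and the added noise, the set $\mathcal G$ is fixed and $J$ has law $\pi$. Therefore
\begin{equation}\label{eq:mass}
\E\,\pi(\mathcal G^c)=\Pr[J\notin\mathcal G]\le\Pr\big[e^{\Psi(D_X)}>B/\Gamma\big]+O(K^3\delta).
\end{equation}

\emph{The estimator.} Keep the same conditioning. Let $\omega_j=\pi_j/p_j$ if $j$ is sampled, and $\omega_j=0$ otherwise. Since $\norm Z\le1$ and $Z\sum_j\omega_j=\sum_j\omega_jf_j$,
\begin{equation}\label{eq:ratio}
\norm{Z-z}\le\Big|\sum_j(\omega_j-\pi_j)\Big|+\Big\lVert\sum_j(\omega_j-\pi_j)f_j\Big\rVert .
\end{equation}
In either sum, the terms with $j\in\mathcal G$ are independent and centered, with total variance at most $\delta\sum_j\pi_j\le\delta$. The other terms contribute at most $2\pi(\mathcal G^c)$ in expected norm. Hence
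\[
\E\norm{Z-z}\le2\sqrt\delta+4\,\E\,\pi(\mathcal G^c).
\]
For large $C_0$, \eqref{eq:par} gives $2\sqrt\delta+O(K^3\delta)\le\varepsilon$. Now \eqref{eq:main} follows from \eqref{eq:mass}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:univ}

If $\theta>1/2$, then \eqref{eq:univ} follows from $D_x\le12\ell$, and full NLM meets the time bound. So assume $\theta\le1/2$.

For a nonempty $S\subset\calX$, take the uniform prior on $S$ and noise variance $1/t$. Let $I_S(t)$ be the mutual information, $P_{S,t}$ the density of the noisy patch, and $r_S(t)$ the product of $t$ and the MMSE. Lemma~\ref{lem:info}(a), applied to $S$, gives $I_S'(t)=r_S(t)/(2t)$.

Stam's inequality \cite{Stam} says that a smooth density $P$ on $\R^d$ with differential entropy $H$ satisfies
\[
\frac{e^{2H/d}}{2\pi e}\int P\,\norm{\nabla\log P}^2\ge d.
\]
For $P=P_{S,t}$, the first factor is $e^{2I_S(t)/d}/t$. The score is $t$ times the difference between the posterior mean and the observation, so the integral is $t(d-r_S(t))$. Thus
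\begin{equation}\label{eq:stam}
r_S(t)\le\bar D(I_S(t)),\qquad\text{where }\bar D(a)=d(1-e^{-2a/d}).
\end{equation}
If $S$ has mass $u$ in $\calX$, then $P_t\ge uP_{S,t}$. Therefore
\begin{equation}\label{eq:sub}
0\le\frac1{|S|}\sum_{x\in S}I_x(t)-I_S(t)=\mathrm{KL}(P_{S,t}\,\|\,P_t)\le\log\frac1u .
\end{equation}

Fix $k$ and an integer $1\le a\le\lceil\ell\rceil$. Let $S$ be the set of patches with
\[
a-1\le I_x(1/\sigma^2)\le a\quad\text{and}\quad I_x(t_k)-I_x(e^{-\theta}t_k)>\theta\bar D(a)/2+\lambda .
\]
Suppose $S$ is nonempty. By \eqref{eq:sub}, $I_S(t)\le a$ for $t\le1/\sigma^2$. Then \eqref{eq:stam} gives $I_S(t_k)-I_S(e^{-\theta}t_k)\le\theta\bar D(a)/2$. A second use of \eqref{eq:sub} forces $\log(1/u)>\lambda$. So these sets together have mass at most $K\lceil\ell\rceil\delta\le\varepsilon$.

Let $x$ be any other patch. As $\bar D$ is $2$-Lipschitz, the window average in \eqref{eq:D} at each $t=t_k$ is at most $\bar D(I_x(1/\sigma^2))+2+2\lambda/\theta$. Moving a window by at most $\theta^2$ in $\log t$ changes its average by at most $12\theta\ell$. For $t\le t_1$, the average is at most one. This proves \eqref{eq:univ}.

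Finally, $\Psi(D_x)\le\frac d2\log(2-n^{-2/d})+O(\theta\ell)$ for these patches. With the stated budget and large $C_1$, the probability in \eqref{eq:main} is at most $\varepsilon$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:mmse}}\label{app:mmse}

For a function $g$ with values in $[0,1]$, let
\[
A(g)=\frac1n\sum_je^{\iota(x_j,Y)}g(x_j).
\]
Given $Y$, its mean is $\E[g(X_0)\mid Y]$. Split each term according to whether $e^{\iota}\le\varepsilon^2n$. The bounded part of $A(g)$ has conditional variance at most $\varepsilon^2$. The other part is nonnegative, with overall mean at most $\Pi$. Hence
\[
\E\big|A(g)-\E[g(X_0)\mid Y]\big|\le\varepsilon+2\Pi .
\]
Since $z=A(f)/A(1)$, the argument for \eqref{eq:ratio} gives $\E|z-\E[f(X_0)\mid Y]|\le2\varepsilon+4\Pi$.

Moreover, $A(1)$ is the likelihood ratio between two laws of $(\calX,Y)$: the law with $Y=x_J+\sigma N$, and the present one. Their total variation distance is thus at most $\varepsilon/2+\Pi$. Since $|Z-z|\le1$, Theorem~\ref{thm:universal} gives $\E|Z-z|\le11\varepsilon/2+\Pi$ under the present law.

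Both $Z$ and $\E[f(X_0)\mid Y]$ lie in $[0,1]$, so their mean squared difference is at most $8\varepsilon+5\Pi$. Given $Y$, the output $Z$ is independent of $X_0$. The claim follows by orthogonality.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $T=(2-e^{-2R}-\zeta)^{d/2}$. Choose $s>e^{2R}-1$, set $\beta=se^{-2R}$, and choose $0<\gamma<\min\{\beta,1/2\}$, so that
\begin{equation}\label{eq:choice}
(2-e^{-2R}-\zeta)\,\frac{1+s+\gamma}{1+\beta-2\gamma}<e^{2R}.
\end{equation}
This is possible because the left side equals $e^{2R}$ at $s=e^{2R}-1$ and $\gamma=\zeta=0$. Below, $c>0$ denotes constants that depend only on these choices.

Let $\mathcal B(a)$ be the centered ball of radius $\sqrt{ad}$, and let $\mathcal V(a)=a^{d/2}\mathcal V(1)$ be its volume. Take the $x_j$ independent and uniform in $\mathcal B(s)$, with $\sigma=1$. Dividing by $2\sqrt{sd}$ and translating puts this instance in $[0,1]^d$. With probability $1-o(1)$, the patch $Y$ lies in $\mathcal B(1+s+\gamma)$.

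\emph{Step 1: the clean patch dominates.} By Stirling's formula, the uniform density on $\mathcal B(s)$ is at most $O(\sqrt d)\,\phi_{1/s}$. So, given $J$, $X$ and $N$, the sum $\sum_{j\ne J}\phi_1(Y-x_j)$ has mean at most $O(n\sqrt d)\,\phi_{1/(1+s)}(Y)$. With probability $1-o(1)$,
\[
\frac{\phi_1(N)}{\phi_{1/(1+s)}(Y)}=(1+s)^{d/2}e^{o(d)}\ge ne^{cd}.
\]
Markov's inequality gives $\pi_J\to1$.

\emph{Step 2: the top of the tree has a short description.} Call a node \emph{heavy} if its subtree has at least $H=m^4d^2$ nodes. If the root is not heavy, the tree holds $o(n)$ indices and there is nothing to prove. Otherwise, each leaf is \emph{owned} by its lowest heavy ancestor. A heavy node owns at most $mH$ leaves.

Each depth has at most $mn/H$ heavy nodes, so there are at most $2n/(m^2d^2)$ in total. The \emph{top} is the subtree of heavy nodes together with its labels. One node is described by $O(md)$ bits. Hence there are $e^{o(n)}$ possible tops, and each names $o(n)$ database indices.

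For a heavy node $v$ and an advice value $\alpha$, let $A_{v,\alpha}$ be the set of $y\in\mathcal B(1+s+\gamma)$ that, under $\alpha$, visit $v$ and visit at most $T$ heavy nodes. These sets depend only on the seed, the top and the named patches. For each $\alpha$, their volumes sum to at most $T\,\mathcal V(1+s+\gamma)$.

\emph{Step 3: there are few large sets.} Call $A_{v,\alpha}$ \emph{large} if its volume exceeds $\mathcal V(1+\beta-2\gamma)$, and \emph{small} otherwise. By \eqref{eq:choice}, at most $mne^{-cd}$ sets are large. Their nodes own at most $m^2Hne^{-cd}=o(n)$ leaves.

\emph{Step 4: small sets serve few patches.} For a small set $A$, define
\[
E_A=\{x:\ \Pr[x+N\in A]\ge1/(m^2d)\}.
\]
We claim that $E_A$ has volume less than $\mathcal V(\beta-\gamma)$ for large $d$. If not, choose $E'\subset E_A$ of exactly that volume. By the Riesz rearrangement inequality \cite[Thm.~3.7]{LL}, the integral $\int_{E'}\Pr[x+N\in A]\,dx$ does not decrease when $E'$ and $A$ are replaced by centered balls of the same volumes. So, for $X^*$ uniform in $\mathcal B(\beta-\gamma)$,
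\[
\frac1{m^2d}\le\Pr\big[\norm{X^*+N}^2\le(1+\beta-2\gamma)d\big].
\]
The right side is at most $e^{-cd}$, because $\norm{X^*+N}^2/d$ concentrates exponentially at $1+\beta-\gamma$. This contradicts $m=e^{o(d)}$.

Let $E$ be the union of the sets $E_A$ over all small $A=A_{v,\alpha}$. There are at most $e^{Rd}$ such sets. A uniform point of $\mathcal B(s)$ therefore falls in $E$ with probability at most
\[
e^{Rd}\,\mathcal V(\beta-\gamma)/\mathcal V(s)=(1-\gamma/\beta)^{d/2}.
\]
Fix the seed and a possible top, and condition on the patches it names. Then $E$ is fixed, and the unnamed patches are independent. More than $n/\sqrt d$ of them lie in $E$ with probability at most $2^ne^{-cn\sqrt d}$. A union bound over the $e^{o(n)}$ tops shows that, with probability $1-o(1)$, the set $E$ of the actual top contains only $o(n)$ database patches.

\emph{Step 5: conclusion.} Fix such a database and seed. Discard the $o(n)$ indices $j$ for which $x_j\in E$, or for which a leaf holding $j$ is owned by a node with a large set. Let $j$ be any other index, held by $n_j$ leaves. If $J=j$, $Y\in\mathcal B(1+s+\gamma)$ and the scheme succeeds, then $x_j+N$ lies in one of at most $mn_j$ small sets. Each of these events has probability below $1/(m^2d)$. Since $\sum_jn_j\le mn$, averaging over $j$ bounds the success probability by $1/d+o(1)$.\hfill$\blacksquare$

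\end{document}
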